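\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Online Learning and the Minimal Assumption for the\\ Hardness of Preventing False Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
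\maketitle

\begin{abstract}
We identify the weakest assumption under which adaptive data analysis has a quadratic barrier. Steinke and Ullman proved that, if one-way functions exist, no efficient algorithm holding $n$ samples is accurate on a $1/2+\eta$ fraction of $O(n^2/\eta^4)$ adaptively chosen statistical queries. We prove the barrier assuming only that online learning is hard in the \emph{worst case}. For non-uniform algorithms we show that this assumption is also necessary. It follows from one-way functions, and also from the hardness of PAC learning or of range avoidance.

We sharpen the conclusion as well. For any constant error $\alpha$, guessing is accurate on a $1/\lceil1/\alpha\rceil$ fraction of the queries. We show that beating this fraction by $\eta$ is hard with $O(n^2/\eta^3)$ queries, and we give a matching algorithm whenever $1/\alpha$ is not an integer.

The attack uses no encryption scheme. Its main ingredient is an interactive fingerprinting code that remains secure when each column is hidden only computationally, and only until it has been answered.
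\end{abstract}

\tableofcontents

\section{Introduction}

A dataset is rarely analyzed just once. Researchers look at the outcome of one analysis before deciding on the next, and in doing so they can come to fit the sample instead of the population. Dwork et al.~\cite{DFH15} and Hardt and Ullman~\cite{HU14} modeled this source of false discovery as a game. An \emph{oracle} holds $n$ independent samples from an unknown distribution $\cD$ on $\bits^d$. An analyst asks $k$ \emph{statistical queries} $q:\bits^d\to[-1,1]$, each given as a circuit and chosen in light of the earlier answers. An answer is \emph{$\alpha$-accurate} if it is within $\alpha$ of $q(\cD)=\E_{x\sim\cD}[q(x)]$.

For constant $\alpha$, efficient oracles can answer $\tilde\Omega(n^2)$ queries. Exponential-time oracles can answer vastly more once $n\gg\sqrt d$~\cite{DFH15,BNS16}. The main theorem of Steinke and Ullman~\cite{SU15} says that this gap is real if one-way functions exist: even when $n$ is an arbitrary polynomial in $d$, no efficient oracle is $0.99$-accurate on a $1/2+\eta$ fraction of $O(n^2/\eta^4)$ queries.

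To our knowledge, every proof of this computational barrier rests on cryptography. One might therefore hope that the barrier disappears if one-way functions do not exist. We show that far more would have to be true.

Consider the following \emph{online learning} problem. A secret $z\in\bits^m$ is fixed. Circuits $C^1,C^2,\dots$ arrive one at a time, and the learner must predict $C^t(z)$ before being told its value. The halving algorithm~\cite{Lit88} makes at most $m$ mistakes, but takes exponential time. We say that online learning is \emph{easy} if a learner of size polynomial in $m$ and in the size of the circuits makes at most $\poly(m)$ mistakes, for every secret and every sequence. Otherwise it is \emph{hard}. Hardness is a worst-case statement, and it provides no way to generate hard instances.

\begin{theorem}[Informal]\label{thm:i1}
Assume that online learning is hard, and fix $\alpha\in(0,1)$. For every sample size $n=\poly(d)$, no efficient oracle is $\alpha$-accurate on a $1/\lceil1/\alpha\rceil+\eta$ fraction of $O(n^2/\eta^3)$ adaptively chosen queries.
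\end{theorem}

Throughout, ``efficient'' refers to polynomial-size circuits unless we say otherwise. In this model the assumption cannot be weakened.

\begin{theorem}[Informal]\label{thm:i2}
If online learning is easy, then an efficient oracle is accurate on all of $k$ adaptively chosen queries given $\poly(d,\log k)$ samples.
\end{theorem}

The fraction $1/\lceil1/\alpha\rceil$ cannot be lowered either. An oracle can cut $[-1,1]$ into $\lceil1/\alpha\rceil$ equal cells and return the midpoint of a random one. The number of queries is also optimal.

\begin{theorem}[Informal]\label{thm:i3}
Suppose that $1/\alpha$ is not an integer, $\eta$ is small, and $n\gg\log(1/\eta)$. Then an efficient oracle is $\alpha$-accurate on a $1/\lceil1/\alpha\rceil+\eta$ fraction of $\Omega(n^2/\eta^3)$ adaptively chosen queries.
\end{theorem}

In summary, we improve the theorem of~\cite{SU15} in three ways.
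\begin{enumerate}
\item One-way functions are replaced by a worst-case assumption that is necessary and sufficient.
\item The number of queries drops from $O(n^2/\eta^4)$ to $O(n^2/\eta^3)$. This is tight, in particular, for the value $\alpha=0.99$ used in~\cite{SU15}.
\item The threshold $1/2$ is replaced by the optimal threshold for every $\alpha$.
\end{enumerate}
The last two improvements also hold for uniform oracles under uniform one-way functions, and for unbounded oracles in dimension $O(n^2/\eta^3)$ (Section~\ref{sec:it}).

Under the worst-case assumption, our analyst is a small circuit that depends on the oracle, and it wins for infinitely many $d$. We treat $\alpha$ as a constant and do not optimize the dependence on it.

\subsection{Techniques}

The attacks of~\cite{HU14,SU15} have two layers. The inner layer is a fingerprinting code. It issues columns $c^t\in\pmo^N$, with one entry for each point in the support of $\cD$, and it identifies and disables the points on which the answers depend. The outer layer encrypts each entry under a key stored in the corresponding point. Security lets the analysis pass, once and for all, to an ideal game in which the oracle sees only the entries of its own sample.

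We build the outer layer from hardness of learning. By the minimax theorem, if no small learner exists then there is a distribution over $(z,C^1,\dots,C^k)$ in which each bit $C^t(z)$ is unpredictable \emph{at time $t$}. We use these bits as one-time pads. They do not give an encryption scheme, because $C^{t+1}$ may reveal $C^t(z)$ outright. This happens, for example, in Blum's separation of online learning from PAC learning~\cite{Blu94}. The oracle may thus learn every column one round late, and no ideal game need resemble the whole interaction.

We therefore analyze the code inside the real game. In each round we compare the true answer with a \emph{shadow answer}, given from the same state but with the current hidden entries erased. The pads guarantee that any small circuit behaves alike on the two. We design a code whose analysis needs only two potential functions, both computed by small circuits, and bound their growth one round at a time.

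The code follows Tardos~\cite{Tar03} and~\cite{SU15} in drawing a random bias for each column and keeping a correlation score for each user. As in~\cite{BUV14,SU15}, most rounds only test the oracle, and a $\Theta(\eta)$ fraction are used for tracing. Our scores are integer random walks that move only in tracing rounds, so an accusation threshold of $O(\sqrt{\eta k})$ suffices. An advantage of $\eta$ over guessing forces a total score of $\Omega(\eta^2k)$ on the sample. Comparing this with $n\sqrt{\eta k}$ gives $k=O(n^2/\eta^3)$.

\subsection{Applications}

Theorem~\ref{thm:i1} gives the quadratic barrier under several standard assumptions that, to our knowledge, are not known to imply one-way functions. These include hardness of PAC learning for circuits, hardness of range avoidance, and the absence of natural proofs (Proposition~\ref{prop:suff}). Indeed, Xiao~\cite{Xia09} constructed a relativized world in which PAC learning is hard and one-way functions do not exist.

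Some assumption is unavoidable. If $\mathsf{NP}\subseteq\mathsf{P}/\poly$, then approximate counting~\cite{Sto83} makes the halving algorithm efficient. We do not know whether $\mathsf{NP}\not\subseteq\mathsf{P}/\poly$ suffices. By our results, this is the same as asking whether it implies hardness of online learning.

Composing our two reductions shows that the barrier cannot be broken only slightly.

\begin{theorem}[Informal]\label{thm:i4}
Suppose an efficient oracle with $n=d^{\nu}$ samples beats guessing by a constant margin on $Kn^2$ queries, for a large enough constant $K$. Then an efficient oracle with $d^\nu\,\mathrm{polylog}(d)$ samples answers any polynomial number of queries, all to any desired constant accuracy.
\end{theorem}

\subsection{Additional Related Work}

Much of the work after~\cite{SU15} concerns the dependence on $\alpha$ and $d$. Bassily et al.~\cite{BNS16} showed that $\tilde O(\sqrt k/\alpha^2)$ samples suffice, and Gribelyuk et al.~\cite{GLL26} recently obtained the near-optimal $\tilde O(\sqrt k/\alpha+1/\alpha^2)$. Lyu and Talwar~\cite{LT25} proved information-theoretic lower bounds for bounded domains. Other work changes the model. Nissim, Stemmer, and Tsfadia~\cite{NST23} use public-key assumptions to handle analysts who do not know $\cD$. Dinur et al.~\cite{DSWZ23} study oracles with bounded space, and Cohen et al.~\cite{CKM26} study deterministic oracles. We know of no earlier weakening of the assumption in the theorem of~\cite{SU15}, and no improvement of its dependence on $\eta$.

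Interactive fingerprinting goes back to Fiat and Tassa~\cite{FT01}, and Laarhoven et al.~\cite{LDR13} adapted Tardos' code to that setting. Our use of the minimax theorem followed by sampling is standard~\cite{LY94,Imp95}. Related connections between hardness of PAC learning, weak cryptography, and refutation appear in~\cite{ABX08,Vad17}.

Theorem~\ref{thm:i2} is the easier direction of our equivalence. Its oracle is the median mechanism of Roth and Roughgarden~\cite{RR10} with an arbitrary learner in place of halving, in the manner of~\cite{HR10,GRU12}. Hardt, Rothblum, and Servedio~\cite{HRS12} gave another reduction from private data release to learning. The proof of Theorem~\ref{thm:i3} adapts the monitor argument of~\cite{BNS16}.

\subsection{Organization}

Section~\ref{sec:code} constructs the code. Section~\ref{sec:hard} proves Theorem~\ref{thm:i1}, with one reduction deferred to Appendix~\ref{app}. Section~\ref{sec:opt} proves Theorems~\ref{thm:i2}, \ref{thm:i3}, and~\ref{thm:i4}.

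\section{Interactive Fingerprinting Codes}\label{sec:code}

\subsection{Definition and Existence}

Fix integers $2\le L\le R$. For $l\in[L]$ define
\[
\theta_l=-1+\frac{2(l-1)}{L-1},\qquad \mu_l=\Big(1-\frac1R\Big)\theta_l .
\]
A code has $N$ users and runs for $k$ rounds. In round $t$ it draws a fresh string $\omega^t$ from a fixed distribution. Part of $\omega^t$ is a column $c^t\in\pmo^N$. The code then receives an answer $b^t\in[L]$ and accuses some users, as a deterministic function of the strings and answers so far. Let $A^t$ be the set of users not accused before round $t$.

The answer $l$ should be read as a claim that the column has average near $\mu_l$. Accordingly, round $t$ is an \emph{error} if
\[
\Big|\frac1N\sum_{i\in[N]}c^t_i-\mu_l\Big|\le\frac1R\qquad\text{for some } l\ne b^t .
\]

An \emph{execution} is any joint distribution of a coalition $S\subseteq[N]$ with $|S|\le n$, independent strings $\omega^1,\dots,\omega^k$ with the prescribed law, and answers $b^1,\dots,b^k$. The \emph{history} before round $t$ is
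\[
H^t=(S,\omega^1,b^1,\dots,\omega^{t-1},b^{t-1}).
\]
The adversary of~\cite{SU15} only ever sees the entries $c^t_{S\cap A^t}$. We need security against a larger class of executions.

\begin{definition}[Blind Executions]\label{def:blind}
An execution is \emph{$(\tau,\eps)$-blind} if for every $t\in[k]$ there are a random variable $Z^t$ and a \emph{shadow answer} $\tilde b^t\in[L]$, possibly on an enlarged probability space, such that:
\begin{enumerate}
\item $Z^t$ determines $H^t$ and is independent of $\omega^t$;
\item $\tilde b^t$ is a function of $Z^t$ and $c^t_{S\cap A^t}$;
\item the acceptance probabilities of any circuit of size $\tau$ on $(H^t,\omega^t,b^t)$ and on $(H^t,\omega^t,\tilde b^t)$ differ by at most $\eps$.
\end{enumerate}
\end{definition}

Both triples in the last condition contain the \emph{real} history, and both answers may depend on all earlier columns in full.

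\begin{theorem}[Existence of Codes for Blind Executions]\label{thm:code}
There is an absolute constant $c_1$ with the following property. Let $n\ge1$, $\eta\in(0,1)$, and
\[
k\ge 4000\,R^3n^2/\eta^3 .
\]
In every $(k^{c_1},k^{-7})$-blind execution of the code in Figure~\ref{fig:code}, with probability at least $1-\frac1{20n}$, both of the following hold.
\begin{itemize}
\item \emph{Soundness:} at most $N/R$ users are accused.
\item \emph{Completeness:} fewer than $(1/L+\eta)k$ rounds are not errors.
\end{itemize}
\end{theorem}

\subsection{The Construction}

\begin{figure}[ht]
\begin{framed}
Let $N=k$, $Q=\lceil 8/\eta\rceil$, and $\sigma=\lceil\sqrt{6Rk/Q}\,\rceil$. Let $s^0_i=0$ for all $i\in[N]$.

For $t=1,\dots,k$:
\begin{enumerate}
\item With probability $1-1/Q$ this is a \emph{test round}: draw $j^t\in[L]$ uniformly and set $r=\theta_{j^t}$. Otherwise it is a \emph{tracing round}: draw $j^t\in[L-1]$ uniformly, and then $r\in[\theta_{j^t},\theta_{j^t+1}]$ uniformly.
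\item Treat each user $i$ independently. With probability $1/R$, draw a uniform sign $\xi^t_i$ and set $c^t_i=\xi^t_i$. Otherwise set $\xi^t_i=0$ and draw $c^t_i\in\pmo$ with mean $r$.
\item Receive $b^t\in[L]$. Let $G^t=\I(\text{tracing round and } b^t>j^t)$.
\item Set $s^t_i=s^{t-1}_i+G^t\xi^t_i$ for $i\in A^t$, and $s^t_i=s^{t-1}_i$ for $i\notin A^t$. Accuse every $i$ with $|s^t_i|=\sigma$.
\end{enumerate}
\end{framed}
\vspace{-5mm}
\caption{The code. The string $\omega^t$ consists of the type of the round, $j^t$, $c^t$, and $\xi^t$. The real number $r$ is used only to sample it.}\label{fig:code}
\end{figure}

The scores are integers, and $|s^t_i|\le\sigma$ always. Each $\xi_i^t$ has mean $0$ and variance $1/R$, and its law does not depend on $r$. Given $r$, the entries $c_i^t$ are independent with mean $(1-1/R)r$. The lower bound on $k$ gives
\begin{equation}\label{eq:params}
\frac8\eta\le Q\le\frac9\eta,\qquad \frac{6Rk}Q\le\sigma^2\le\frac{24Rk}Q,\qquad 2\sigma\le k,\qquad 2QRn\le k .
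\end{equation}
Let $T$ be the number of tracing rounds. By Chebyshev's inequality,
\begin{equation}\label{eq:T}
\Pr[T>2k/Q]\le Q/k\le 9/(32000\,n).
\end{equation}
Theorem~\ref{thm:code} follows from Propositions~\ref{prop:sound} and~\ref{prop:complete} below, since $\frac1{300}+\frac1{25}<\frac1{20}$. For the rest of the section, fix a $(k^{c_1},k^{-7})$-blind execution.

\subsection{Analysis Overview}

Let $W^t=\I(\text{test round and }b^t=j^t)$, and let $\kappa=2(Q-1)(R-1)/L\le QR$. We track two quantities:
\[
Y^t=2G^t\sum_{i\in A^t\setminus S}s^{t-1}_i\xi^t_i,
\qquad
X^t=W^t-\frac{Q-1}{QL}-\kappa\,G^t\sum_{i\in S\cap A^t}\xi^t_i .
\]
The first controls the squared scores of innocent users. The second compares the number of passed tests with the score gained by the coalition. Both are functions of $(H^t,\omega^t,b^t)$, bounded by $k^2$ in absolute value by~\eqref{eq:params}. A tilde denotes the same function evaluated at $\tilde b^t$ in place of $b^t$.

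We will see that $\tilde X^t$ and $\tilde Y^t$ have conditional mean zero. The real sequences need not be martingale differences, but their sums obey almost the same second-moment bound.

\begin{lemma}\label{lem:moment}
Let $U$ be either $X$ or $Y$. Suppose that $\E[\tilde U^t\mid Z^t]=0$ and $\E[(\tilde U^t)^2]\le v$ for all $t$. Then $\E[(\sum_{t\le k}U^t)^2]\le kv+1$.
\end{lemma}
\begin{proof}
Let $\Sigma^t=U^1+\dots+U^t$. Then $\Sigma^{t-1}$ is a function of $H^t$, so $(\Sigma^t)^2=\Phi(H^t,\omega^t,b^t)$ for a function $\Phi$ with values in $[0,k^6]$. Moreover $(QL)^2\Phi$ is an integer, computed by $\poly(k)$ operations on integers of magnitude $\poly(k)$. Hence, for a suitable absolute constant $c_1$, each predicate $\I(\Phi>u)$ has a circuit of size $k^{c_1}$. Using $\E[\Phi]=\int_0^{k^6}\Pr[\Phi>u]\,du$ and blindness,
\[
\E[(\Sigma^t)^2]\le\E[(\Sigma^{t-1}+\tilde U^t)^2]+k^6\cdot k^{-7}\le\E[(\Sigma^{t-1})^2]+v+1/k .
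\]
The cross term vanishes because $Z^t$ determines $\Sigma^{t-1}$. Now sum over $t$.
\end{proof}

\subsection{Proof of Soundness}

\begin{prop}[Soundness]\label{prop:sound}
With probability at least $1-\frac1{300n}$, at most $N/R$ users are accused.
\end{prop}
\begin{proof}
Condition on $Z^t$, the type of round $t$, $j^t$, and $c^t_S$. This fixes $\tilde G^t$, $A^t$, and the scores $s_i^{t-1}$. The variables $\xi^t_i$ with $i\notin S$ remain independent, with mean $0$ and variance $1/R$. Thus $\E[\tilde Y^t\mid Z^t]=0$. Since $\tilde G^t=0$ in test rounds,
\[
\E[(\tilde Y^t)^2]\le\frac1Q\cdot\frac{4N\sigma^2}R\le\frac{96k^2}{Q^2}.
\]
Lemma~\ref{lem:moment} gives $\E[(\sum_tY^t)^2]\le97k^3/Q^2$, and so $\Pr[\sum_tY^t>k^2/Q]\le97/k$. Together with~\eqref{eq:T}, we have both $\sum_tY^t\le k^2/Q$ and $T\le2k/Q$, except with probability $106/(32000n)<1/(300n)$.

Suppose both hold. Expanding the square in each score update gives
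\[
\sum_{i\notin S}(s^k_i)^2\le\sum_tY^t+NT\le\frac{3k^2}Q .
\]
An accused user has $(s_i^k)^2=\sigma^2\ge6Rk/Q$. So at most $k/(2R)$ users outside $S$ are accused. Finally, $|S|\le n\le k/(2R)$ and $k=N$.
\end{proof}

\subsection{Proof of Completeness}

The next lemma says that success in test rounds is paid for, at an exact rate, by score in tracing rounds. It is a version of the derivative identity of~\cite{SU15} for $L$ possible answers.

\begin{lemma}\label{lem:identity}
Consider one round, with answer $b=f(c_B)$ for a fixed set $B\subseteq[N]$ and a fixed function $f:\pmo^B\to[L]$. Then
\[
\E[W]=\frac{Q-1}{QL}+\kappa\cdot\E\Big[G\sum_{i\in B}\xi_i\Big].
\]
\end{lemma}
\begin{proof}
Write $\E_r$ for expectation given $r$, and let $p=(1-1/R)r$. Let $F_l$ be the multilinear polynomial that agrees with $\I(f=l)$ on $\pmo^B$. Put $g_l(r)=\E_r[\I(b=l)]=F_l(p,\dots,p)$. Then
\[
g_l'(r)=\Big(1-\frac1R\Big)\sum_{i\in B}\partial_iF_l(p,\dots,p).
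\]
For $i\in B$, the polynomial $F_l(c_B)$ is affine in $c_i$, and $(c_i,\xi_i)$ is independent of the other entries given $r$. Also $\E_r[\xi_i]=0$ and $\E_r[\xi_ic_i]=1/R$. Therefore $\E_r[\I(b=l)\xi_i]=\frac1R\partial_iF_l(p,\dots,p)$, and
\[
\E_r\Big[\I(b=l)\sum_{i\in B}\xi_i\Big]=\frac{g_l'(r)}{R-1}.
\]
In a tracing round $r$ is uniform on $[-1,1]$, and almost surely $l>j$ exactly when $r<\theta_l$. Since $\sum_lg_l(-1)=1$,
\[
\E\Big[G\sum_{i\in B}\xi_i\Big]=\frac1Q\sum_{l=1}^L\frac12\int_{-1}^{\theta_l}\frac{g_l'(r)}{R-1}\,dr=\frac{\sum_lg_l(\theta_l)-1}{2Q(R-1)} .
\]
On the other hand, $\E[W]=\frac{Q-1}{QL}\sum_lg_l(\theta_l)$. Eliminating the sum proves the lemma.
\end{proof}

\begin{prop}[Completeness]\label{prop:complete}
With probability at least $1-\frac1{25n}$, fewer than $(1/L+\eta)k$ rounds are not errors.
\end{prop}
\begin{proof}
Given $Z^t$, the set $B=S\cap A^t$ is fixed, the shadow answer is a fixed function of $c^t_B$, and $\omega^t$ has its prescribed law. So Lemma~\ref{lem:identity} gives $\E[\tilde X^t\mid Z^t]=0$. Since $\tilde G^t$ is at most the indicator of a tracing round,
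\[
\E[(\tilde X^t)^2]\le2+2\kappa^2\cdot\frac1Q\cdot\frac nR\le3QRn .
\]
By Lemma~\ref{lem:moment} and Markov's inequality,
\[
\Pr\Big[\sum_tX^t>\frac{\eta k}4\Big]\le\frac{16\cdot4QRnk}{\eta^2k^2}\le\frac{576Rn}{\eta^3k}\le\frac{0.036}n .
\]
The score terms in $\sum_tX^t$ add up to
\[
\kappa\sum_{i\in S}s^k_i\le QRn\sigma\le n\sqrt{216R^3k/\eta}\le\frac{\eta k}4,
\]
where the last step uses $k\ge3456R^3n^2/\eta^3$. Hence $\sum_tW^t\le k/L+\eta k/2$, except with probability $0.036/n$.

Call a test round \emph{atypical} if the average of $c^t$ is more than $1/R$ from $\mu_{j^t}$. By Chebyshev's inequality, each round is atypical with probability at most $R^2/N$. So there are fewer than $\eta k/4$ atypical rounds, except with probability $4R^2/(\eta k)\le0.0005/n$. By~\eqref{eq:T}, $T\le2k/Q\le\eta k/4$, except with probability $0.0003/n$.

A round that is not an error is a tracing round, is atypical, or has $W^t=1$. Adding the three bounds completes the proof.
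\end{proof}

\section{Hardness of False Discovery}\label{sec:hard}

\subsection{The Statistical Query Model}

We use the game of~\cite{SU15}. The analyst picks $\cD$ on $\bits^d$, and the oracle receives a sample $x\sim\cD^n$ that the analyst does not see. For $t=1,\dots,k$, the analyst sends a query $q^t$ and the oracle returns $a^t\in[-1,1]$. Both may be randomized and keep state.

\begin{definition}[Accuracy]
An oracle is \emph{$(\alpha,\beta,\gamma)$-accurate for $k$ queries} if, against every analyst, with probability at least $1-\gamma$, at least $(1-\beta)k$ answers satisfy $|a^t-q^t(\cD)|\le\alpha$. It has \emph{advantage $\eta$ at error $\alpha$} if it is $(\alpha,\,1-1/\lceil1/\alpha\rceil-\eta,\,1/2)$-accurate.
\end{definition}

The \emph{size} of a circuit is the length of its description. For each $d$ and each bound $\ell'$ on the size of the queries, we represent the oracle by a randomized circuit that maps a state and a query to a new state and an answer. The initial state is the sample. The oracle is \emph{efficient} if this circuit has size $\poly(n,d,k,\ell')$. The sample size may not depend on $\ell'$. Every polynomial-time oracle in the sense of~\cite{SU15} is efficient.

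Given $\alpha\in(0,1)$, let $L=\lceil1/\alpha\rceil\ge2$, so that $\alpha<1/(L-1)$. Let $R$ be the least positive integer with
\begin{equation}\label{eq:R}
\frac3R<\frac1{L-1}-\alpha,
\end{equation}
and let $K_\alpha=4000R^3$. Note that $R\ge L$.

\subsection{Online Learning and Unpredictable Pads}

Fix $m\le\ell$. An \emph{example} is a circuit $C:\bits^m\to\pmo$ of size at most $\ell$. A \emph{run} of length $M$ is a tuple $(z,C^1,\dots,C^M)$ consisting of a secret $z\in\bits^m$ and $M$ examples. Its labels and its view at time $t$ are
\[
y^t=C^t(z),\qquad V^t=(C^1,y^1,\dots,C^{t-1},y^{t-1},C^t).
\]

\begin{definition}[Online Learning]
An \emph{$(m,\ell,M)$-learner} is a deterministic circuit $\cL$ such that every run of length $M$ has $\cL(V^t)=y^t$ for at least one $t$. Online learning is \emph{easy with mistake bound $M(m)$} if, for all large $m$ and all $\ell\ge m$, there is an $(m,\ell,M(m))$-learner whose size is bounded by a fixed polynomial in $\ell$. It is \emph{hard} if this fails for every polynomially bounded $M$.
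\end{definition}

This agrees with the description in the introduction. A learner that always makes fewer than $M$ mistakes satisfies the definition. Conversely, on a sequence of any length, run $\cL$ on the list of its own past mistakes followed by the new example. That list can never reach length $M$.

\begin{prop}\label{prop:suff}
Each of the following implies that online learning is hard.
\begin{enumerate}
\item There are one-way functions secure against polynomial-size circuits.
\item Polynomial-size circuits cannot be PAC learned by non-uniform polynomial-time learners.
\item For every integer $c\ge2$, polynomial-size circuits cannot solve range avoidance~\cite{ILW23} with stretch $m^c$: given a circuit $g:\bits^m\to\pmo^{m^c}$ with $m\ge2$, find a string outside its range.
\item No $\mathsf P/\poly$-natural property~\cite{RR97} is useful against $\mathsf P/\poly$.
\end{enumerate}
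\end{prop}
\begin{proof}
Suppose learning is easy with $M=m^c$. We refute each statement. Given a circuit $g$ with $m$ inputs, use its output bits, in order, as the examples.

For (3), choose each label to be the opposite of the learner's prediction. The resulting $M$ labels are not in the range of $g$.

If $g$ has at least $4M$ outputs, accept a string when the learner makes fewer than $M$ mistakes with that string as labels. This test accepts the whole range of $g$, and accepts a uniform string with probability at most $e^{-M/2}$. It breaks every pseudorandom generator with this stretch, which refutes (1) by~\cite{HILL99}. If $g$ maps the description of a circuit to its truth table, the rejected strings form a natural property, which refutes (4).

For (2), let $z$ describe the target circuit. Turn each input $u$ into the example that evaluates the circuit described by $z$ on $u$. This gives a polynomial mistake bound for circuits, and hence a PAC learner~\cite{Ang88,Lit88}.
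\end{proof}

A \emph{pad source} is a distribution $\cG$ on runs of length $k$. It need not be efficiently samplable. It is \emph{$(\tau,\delta)$-unpredictable} if $|\E_\cG[y^tP(V^t)]|\le\delta$ for every $t$ and every $\pmo$-valued circuit $P$ of size at most $\tau$.

\begin{lemma}\label{lem:minimax}
For all $m\le\ell$, $k$, $\tau$, and $\delta\in(0,1)$, there is either a $(\tau,\delta)$-unpredictable pad source or an $(m,\ell,k)$-learner of size $\poly(\tau,k,\ell,1/\delta)$.
\end{lemma}
\begin{proof}
Consider the following finite zero-sum game. One player picks a run of length $k$. There are at most $2^B$ runs, where $B=m+k(\ell+1)$. The other picks a pair $(t,P)$, where $P$ is a circuit of size at most $\tau$ or its negation, and earns $y^tP(V^t)\in\pmo$.

Suppose no unpredictable source exists. By the minimax theorem, the second player has a mixed strategy that earns at least $\delta$ in expectation against every run. Draw $J=\lceil2B/\delta^2\rceil$ independent pairs $(t_a,P_a)$ from it. Against a fixed run, Hoeffding's inequality shows that their total payoff is positive except with probability $e^{-J\delta^2/2}<2^{-B}$. So some choice of pairs has positive total payoff against every run.

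Fix this choice and let $g_t=\sum_{a:t_a=t}P_a$. Every run has $\sum_ty^tg_t(V^t)>0$, and so has $y^tg_t(V^t)>0$ for some $t$. The circuit that outputs the sign of $g_t(V^t)$, with ties broken arbitrarily, is the required learner.
\end{proof}

\subsection{The Attack}

The analyst appears in Figure~\ref{fig:attack}. It requires $d\ge m+\lceil\log_2k\rceil$, so that a pair $(i,z)\in[N]\times\bits^m$ can be written with $d$ bits. Its queries have size at most $(kd\ell)^{c_2}$ for an absolute constant $c_2$.

\begin{figure}[ht]
\begin{framed}
\textbf{The distribution.} Let $N=k$. For each $i\in[N]$, independently draw a run $(z_i,C^1_i,\dots,C^k_i)$ from $\cG$, with labels $y^t_i$. Let $\cD$ be uniform on the points $(i,z_i)$.

\medskip
\textbf{The queries.} Run the code of Figure~\ref{fig:code}. In round $t$:
\begin{enumerate}
\item Let $e^t_i=c^t_iy^t_i$ for $i\in A^t$, and $e^t_i=0$ for $i\notin A^t$.
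\item Ask $q^t(i,z)=e^t_i\cdot C^t_i(z)$, with value $0$ on strings that encode no pair. The circuit for $q^t$ is built in a fixed way from $(e_i^t,C_i^t)_{i\in[N]}$.
\item On receiving $a^t$, give the code the least index $b^t\in[L]$ minimizing $|a^t-\mu_{b^t}|$.
\end{enumerate}
\end{framed}
\vspace{-5mm}
\caption{The attack with pad source $\cG$.}\label{fig:attack}
\end{figure}

\subsection{Analysis of the Attack}

Our main theorem holds at each input length separately and makes no assumption.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\alpha,\eta\in(0,1)$, $k\ge K_\alpha n^2/\eta^3$, $m\le\ell$, and $d\ge m+\lceil\log_2k\rceil$. Let $\cO$ be an oracle with $n$ samples in $\bits^d$ that has size $\tau$ on queries of size $(kd\ell)^{c_2}$. Then at least one of the following holds.
\begin{enumerate}
\item There is an $(m,\ell,k)$-learner of size $(\tau kd\ell)^{O(1)}$, where the exponent is absolute.
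\item Against some analyst, with probability at least $1-\frac1{20n}$, fewer than $(1/\lceil1/\alpha\rceil+\eta)k$ of the $k$ answers of $\cO$ are $\alpha$-accurate.
\end{enumerate}
\end{theorem}

Let $S$ be the set of indices $i$ such that $(i,z_i)$ is in the sample. With this coalition, the attack defines an execution of the code. We need two facts about it. The first is proved in Appendix~\ref{app}.

\begin{claim}\label{clm:blind}
There is an absolute constant $c_3$ such that, if $\cG$ is $((\tau kd\ell)^{c_3},k^{-8})$-unpredictable, then the execution is $(k^{c_1},k^{-7})$-blind.
\end{claim}

\begin{claim}\label{clm:errors}
If at most $N/R$ users are accused, then $|a^t-q^t(\cD)|>\alpha$ in every round that is an error.
\end{claim}
\begin{proof}
Since $C^t_i(z_i)=y^t_i$, we have $q^t(\cD)=\frac1N\sum_{i\in A^t}c^t_i$. This is within $1/R$ of the average of the whole column. So if round $t$ is an error, then $|q^t(\cD)-\mu_l|\le2/R$ for some $l\ne b^t$. If $a^t$ were $\alpha$-accurate, \eqref{eq:R} would give
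\[
|a^t-\mu_l|\le\alpha+\frac2R<\frac1{L-1}-\frac1R\le\frac{1-1/R}{L-1}.
\]
The right side is half the spacing of $\mu_1,\dots,\mu_L$. This forces $b^t=l$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:minimax} with size $(\tau kd\ell)^{c_3}$ and $\delta=k^{-8}$. If it gives a learner, the first alternative holds. Otherwise run the attack with the pad source it gives. By Claim~\ref{clm:blind} and Theorem~\ref{thm:code}, soundness and completeness both hold with probability at least $1-\frac1{20n}$. By Claim~\ref{clm:errors}, they imply the second alternative.
\end{proof}

By averaging, we may fix the $N$ runs and the strings $\omega^t$. The analyst then becomes a deterministic circuit of size $\poly(k,d,\ell)$ acting on the rounded answers, even if $\cG$ is hard to sample.

\begin{corollary}[Theorem~\ref{thm:i1}]\label{cor:hard}
Fix $\alpha\in(0,1)$. Let $n(d)$ and $k(d)$ be polynomially bounded, let $\eta(d)\in(0,1)$, and suppose $k\ge K_\alpha n^2/\eta^3$ for all large $d$. If an efficient oracle has advantage $\eta$ at error $\alpha$ for $k$ queries for all large $d$, then online learning is easy with mistake bound $M(m)=k(2m)$. In particular, no such oracle exists if online learning is hard.
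\end{corollary}
\begin{proof}
Given a large $m$ and $\ell\ge m$, take $d=2m$. Then $\lceil\log_2k(d)\rceil\le m$, so Theorem~\ref{thm:main} applies. Its second alternative contradicts the advantage of the oracle. The first gives a learner of size $\poly(\ell)$, because $\tau$, $k$, and $d$ are all $\poly(\ell)$.
\end{proof}

\subsection{Information-Theoretic and Uniform Lower Bounds}\label{sec:it}

The new parameters also hold in the two settings of~\cite{SU15}.

\begin{theorem}
Fix $\alpha\in(0,1)$ and let $k\ge K_\alpha n^2/\eta^3$.
\begin{enumerate}
\item If $d\ge k+\lceil\log_2k\rceil$, then no oracle of any complexity has advantage $\eta$ at error $\alpha$ for $k$ queries.
\item Suppose one-way functions secure against uniform algorithms exist. Let $n$, $k$, and $1/\eta$ be polynomially bounded and computable in time $\poly(d)$. Then a single polynomial-time analyst prevents every uniform polynomial-time oracle from having advantage $\eta$ at error $\alpha$, for all large $d$.
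\end{enumerate}
\end{theorem}
\begin{proof}
If the pads $y^t_i$ with $i\notin S$ are independent uniform signs, then the execution is $(\tau,0)$-blind for every $\tau$. Indeed, all the hybrids in Appendix~\ref{app} then have the same law.

For (1), take $m=k$, a uniform secret $z$, and $C^t(z)=(-1)^{z_t}$. Apply Theorem~\ref{thm:code} and Claim~\ref{clm:errors}.

For (2), take $m=\lfloor d/2\rfloor$ and a uniform $z$, and let $C^t(z)$ be the $t$-th output of a pseudorandom generator~\cite{HILL99}. The strings $\omega^t$ can be sampled in polynomial time to within negligible statistical distance. Soundness and completeness can be checked in polynomial time from the strings and the answers, and the execution uses the secrets outside $S$ only through their pads. So the probability that both hold changes negligibly when those pads are replaced by uniform signs. After the replacement, Theorem~\ref{thm:code} applies. Now use Claim~\ref{clm:errors} in the real game.
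\end{proof}

\section{Optimality of the Hardness Result}\label{sec:opt}

For a sample $x$, write $q(x)=\frac1n\sum_iq(x_i)$. Two samples are \emph{neighbors} if they differ in one entry, and then their values of $q(x)$ differ by at most $2/n$. We describe oracles with exact random variables. Sampling them with polynomially many bits changes the law of the interaction negligibly.

\subsection{The Assumption Is Necessary}

We use two known results about $(\eps,\delta)$-differential privacy.

\begin{lemma}[Sparse Vector {\cite[Section 3.6]{DR14}}]\label{lem:sparse}
Let $\eps,\delta\in(0,1/2)$. There is an efficient $(\eps,\delta)$-differentially private algorithm that receives up to $J\ge M$ adaptively chosen functions $f$ of sensitivity $2/n$, reports ``high'' or ``low'' for each, and halts after $M$ reports of ``high.'' With probability at least $1-\delta$, every ``high'' has $f(x)\ge-a$ and every ``low'' has $f(x)\le a$, where
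\[
a=O\Big(\frac{\sqrt{M\log(1/\delta)}\,\log(J/\delta)}{\eps n}\Big).
\]
\end{lemma}

\begin{lemma}[Transfer Theorem \cite{BNS16}]\label{lem:transfer}
There is an absolute constant $c_0\in(0,1/2)$ with the following property. Suppose an oracle is $(c_0\alpha,c_0\alpha\gamma)$-differentially private. Suppose also that, for every sample $x$ and every analyst, with probability at least $1-c_0\alpha\gamma$ all $k$ answers satisfy $|a^t-q^t(x)|\le c_0\alpha$. Then the oracle is $(\alpha,0,\gamma)$-accurate for $k$ queries.
\end{lemma}

\begin{theorem}[Theorem~\ref{thm:i2}]\label{thm:converse}
Suppose online learning is easy with a polynomially bounded mistake bound $M(\cdot)$, and fix $\alpha,\gamma\in(0,1)$. For all large $d$ and all $k\ge2$, an efficient oracle is $(\alpha,0,\gamma)$-accurate for $k$ queries given
\[
n=O\big(\sqrt{M(m)}\,\log(k+M(m))\big)\quad\text{samples, where } m=\Theta(d\log k).
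\]
\end{theorem}
\begin{proof}
Let $a$ be a power of two in $[c_0\alpha/10,c_0\alpha/5]$. Let $\rho=\lceil2\ln(4k)/a^2\rceil$, $m=\rho d$, and $M=M(m)$. Read a secret $z\in\bits^m$ as a list of $\rho$ points of $\bits^d$, and let $q(z)$ be the average of $q$ over this list. For each multiple $v$ of $a$ in $[-1,1)$, define the example $C_{q,v}$ by
\[
C_{q,v}(z)=+1\iff q(z)>v .
\]
Take a polynomial-size learner for examples of this size.

The oracle keeps a list of labeled examples, initially empty. It runs one copy of the algorithm in Lemma~\ref{lem:sparse}, with $\eps=c_0\alpha$, $\delta=c_0\alpha\gamma$, and $J=2(k+M)$. The stated $n$ makes the tolerance of that algorithm at most $a$. On a query $q$ the oracle does the following.
\begin{enumerate}
\item For each grid point $v$, let $p_v$ be the learner's prediction on the list followed by $C_{q,v}$. Set $p_{-1-a}=+1$ and $p_1=-1$. Find the least $v$ with $p_v=+1$ and $p_{v+a}=-1$.
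\item If $v+a<1$, submit $q(x)-v-4a$. On ``high,'' append $(C_{q,v+a},+1)$ to the list and return to step 1.
\item If $v\ge-1$, submit $v-q(x)-4a$. On ``high,'' append $(C_{q,v},-1)$ to the list and return to step 1.
\item Answer $\max\{v,-1\}$.
\end{enumerate}
If the list reaches length $M$, the oracle aborts and answers $0$ from then on. It submits at most $J$ functions in total. It is efficient, and it is $(\eps,\delta)$-differentially private because it reads $x$ only through the reports.

Suppose all reports are correct to within $a$. Consider the $k$ queries that were actually asked. Draw $\rho$ points from $x$ with replacement. By Hoeffding's inequality, each query deviates from $q(x)$ by more than $a$ with probability at most $2e^{-\rho a^2/2}\le1/(2k)$. So some $z$ satisfies $|q(z)-q(x)|\le a$ for all these queries.

A ``high'' in step 2 gives $q(z)\ge v+2a$, and a ``high'' in step 3 gives $q(z)\le v-2a$. In both cases the appended label is correct for $z$, and the learner predicted the opposite. Hence the list never reaches length $M$. When step 4 is reached, each of the two tests was either ``low'' or skipped at the end of the range, so $|q(x)-v|\le5a\le c_0\alpha$. Replacing $v$ by $\max\{v,-1\}$ can only reduce this error. Lemma~\ref{lem:transfer} completes the proof.
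\end{proof}

\begin{corollary}[Characterization]
Fix $\alpha\in(0,1)$ and an integer $c\ge3$. The following are equivalent.
\begin{enumerate}
\item Online learning is hard.
\item For all $n$, $k$, and $\eta$ as in Corollary~\ref{cor:hard}, no efficient oracle has advantage $\eta$ at error $\alpha$ for $k$ queries for all large $d$.
\item For every polynomially bounded $n(d)\ge d$, no efficient oracle is $(\alpha,0,1/2)$-accurate for $n^c$ queries for all large $d$.
\end{enumerate}
\end{corollary}
\begin{proof}
Corollary~\ref{cor:hard} shows that (1) implies (2). Taking $\eta=1/2$ and $k=n^c$ shows that (2) implies (3). If (1) fails, then Theorem~\ref{thm:converse} refutes (3) for a large enough polynomial $n(d)$.
\end{proof}

\begin{corollary}[Theorem~\ref{thm:i4}]
Fix $\alpha,\eta\in(0,1)$ and $\nu>0$. Suppose an efficient oracle with $n=\lceil d^\nu\rceil$ samples has advantage $\eta$ at error $\alpha$ for $\lceil K_\alpha n^2/\eta^3\rceil$ queries, for all large $d$. Then for all constants $\alpha',\gamma\in(0,1)$ and every polynomial $k(d)$, an efficient oracle with $O(d^\nu\log^{\nu+1}d)$ samples is $(\alpha',0,\gamma)$-accurate for $k$ queries, for all large $d$.
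\end{corollary}
\begin{proof}
Corollary~\ref{cor:hard} gives $M(m)=O(m^{2\nu})$. Apply Theorem~\ref{thm:converse}.
\end{proof}

\subsection{The Number of Queries Is Optimal}

\begin{theorem}[Theorem~\ref{thm:i3}]\label{thm:upper}
Let $\alpha\in(0,1)$, where $1/\alpha$ is not an integer. There is a constant $c_\alpha>0$ such that, whenever
\[
0<\eta\le c_\alpha,\qquad \ln(1/\eta)\le c_\alpha n,\qquad 10/\eta^2\le k\le c_\alpha n^2/\eta^3,
\]
an efficient oracle with $n$ samples has advantage $\eta$ at error $\alpha$ for $k$ queries, in every dimension.
\end{theorem}

Let $w=\alpha-1/L$, so that $0<w<1/L$. Cut $[-1,1]$ into $L$ equal cells, and call the $L-1$ points between cells \emph{boundaries}. Define a probability vector $\psi(v)$ on the cells as follows. If $v$ is at least $w/4$ from every boundary, then $\psi(v)$ is concentrated on the cell of $v$. On the interval of radius $w/4$ around each boundary, $\psi$ interpolates linearly. Each coordinate of $\psi$ is $(2/w)$-Lipschitz.

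On a query $q$, the oracle returns the midpoint of cell $l$ with probability
\[
\pi_l(q(x))=\frac{1-8\eta}L+8\eta\,\psi_l(q(x)).
\]
We take $c_\alpha$ small enough that $\eta\le1/(48L)$ and $n\ge8/w$. We may assume that the analyst is deterministic, so that $\cD$ is fixed.

Call a query \emph{free} if $q(\cD)$ is within $w$ of a boundary. In that case two midpoints are $\alpha$-accurate. Call it \emph{overfit} if $|q(x)-q(\cD)|>w/2$. If a query is neither, then $\psi$ is concentrated on the cell of $q(\cD)$, both for $x$ and for every neighbor of $x$. Thus an analyst who has not yet overfit learns about individual points only by asking free queries. Let $F=12L\eta k\ge2$.

\begin{lemma}\label{lem:monitor}
Let $E$ be the event that fewer than $F$ queries are free and at least $F$ are overfit. If $c_\alpha$ is small enough, then $\Pr[E]\le1/3$.
\end{lemma}
\begin{proof}
Let $\lambda=(8/w)\ln(1/\eta)$ and
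\[
h(u)=\frac1F\min\{1,e^{\lambda(u-w/2)}\}.
\]
For the analysis, add a monitor that knows $x$ and $\cD$ and inspects each query $q$ before it is answered. If the number of free queries so far, including $q$, is at least $F$, the monitor stops the game and outputs $q^*=0$. Otherwise it draws a uniform sign $\zeta$. With probability $h(\zeta(q(x)-q(\cD)))$ it then \emph{intervenes}, which means that it stops the game and outputs $q^*=\zeta q$. If the game ends normally, it outputs $q^*=0$. Let $\Pi(x)$ be the record of all queries, signs, decisions, and answers. It determines $q^*$.

\emph{Stability.} Let $x$ and $x'$ be neighbors. We bound $\mathrm{KL}(\Pi(x)\,\|\,\Pi(x'))$ by the chain rule, bounding each step by its $\chi^2$-divergence. Only the interventions and the answers contribute.

At an intervention step, the two probabilities $h,h'$ are at most $1/2$ and within a factor $e^{2\lambda/n}$ of each other. For small $c_\alpha$ we have $2\lambda/n\le1/2$, so the step contributes at most
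\[
\frac{(h-h')^2}{h'(1-h')}\le\frac{64\lambda^2}{n^2}\,h .
\]
Under $\Pi(x)$, the expected sum of the values $h$ is the probability of an intervention. These steps therefore contribute at most $64\lambda^2/n^2$ in total.

An answer contributes nothing unless the query is free or is overfit for $x$. In those cases $|\pi_l(q(x))-\pi_l(q(x'))|\le32\eta/(wn)$ and $\pi_l(q(x'))\ge1/(2L)$ for each $l$, so the answer contributes $O_\alpha(\eta^2/n^2)$. Fewer than $F$ free queries are answered. An overfit query that reaches the intervention step stops the game with probability at least $1/(2F)$, so the expected number of such queries is at most $2F$. Altogether,
\[
\mathrm{KL}(\Pi(x)\,\|\,\Pi(x'))=O_\alpha\Big(\frac{\ln^2(1/\eta)+\eta^3k}{n^2}\Big)=O_\alpha(c_\alpha),
\]
where the hidden constants do not depend on $c_\alpha$. By Pinsker's inequality, the two records are within total variation distance $\Delta=O_\alpha(\sqrt{c_\alpha})$.

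\emph{Generalization.} Write $q^*_x$ for the output on sample $x$. Let $x^{(i)}$ be $x$ with $x_i$ replaced by an independent draw from $\cD$. Then $\E[q^*_x(\cD)]=\E[q^*_{x^{(i)}}(x_i)]$, and so
\[
\E[q^*_x(x)-q^*_x(\cD)]=\frac1n\sum_i\E\big[q^*_x(x_i)-q^*_{x^{(i)}}(x_i)\big]\le2\Delta .
\]
Let $p$ be the probability of an intervention. For $u\le w/4$ we have $h(u)\le\eta^2/F$. So an intervention with $q^*(x)-q^*(\cD)\le w/4$ has probability at most $k\eta^2/F\le\eta$. It follows that
\[
\frac w4(p-\eta)-2\eta\le2\Delta,
\]
and hence $p\le1/10$ for small $c_\alpha$.

Finally, couple the monitored game with a full run of the original game. Given any run in $E$, the monitor never stops on account of free queries. It therefore intervenes with probability at least $1-(1-\frac1{2F})^F\ge1-e^{-1/2}>1/3$. Thus $\Pr[E]\le3p<1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $P_t$ be the probability that answer $t$ is $\alpha$-accurate, given $x$ and the earlier rounds. For every query, $P_t\ge(1-8\eta)/L\ge1/L-4\eta$. For a free query,
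\[
P_t\ge\frac{2(1-8\eta)}L\ge\frac1L-4\eta+\frac1{2L}\ge\frac1L+4\eta .
\]
For a query that is neither free nor overfit, $P_t\ge(1-8\eta)/L+8\eta\ge1/L+4\eta$.

If at least $F$ queries are free, then
\[
\sum_tP_t\ge(1/L-4\eta)k+F/(2L)=(1/L+2\eta)k .
\]
If fewer than $F$ queries are overfit, then
\[
\sum_tP_t\ge(1/L+4\eta)k-8\eta F\ge(1/L+2\eta)k .
\]
Outside $E$, one of these two cases holds. The number of accurate answers minus $\sum_tP_t$ is a sum of martingale differences with total variance at most $k/4$. It is below $-\eta k$ with probability at most $1/(4\eta^2k)\le1/40$. So at least $(1/L+\eta)k$ answers are accurate with probability at least $1-1/3-1/40>1/2$.
\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{DSWZ23}
\small
\bibitem[ABX08]{ABX08} B.~Applebaum, B.~Barak, and D.~Xiao. On basing lower-bounds for learning on worst-case assumptions. FOCS 2008.
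\bibitem[Ang88]{Ang88} D.~Angluin. Queries and concept learning. \emph{Machine Learning} 2, 1988.
\bibitem[Blu94]{Blu94} A.~Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.} 23, 1994.
\bibitem[BNS+16]{BNS16} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
\bibitem[BUV14]{BUV14} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem[CKM+26]{CKM26} E.~Cohen, H.~Kaplan, Y.~Mansour, S.~Sapir, U.~Stemmer, and E.~Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085, 2026.
\bibitem[DFH+15]{DFH15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
\bibitem[DR14]{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} 9, 2014.
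\bibitem[DSWZ23]{DSWZ23} I.~Dinur, U.~Stemmer, D.~Woodruff, and S.~Zhou. On differential privacy and adaptive data analysis with bounded space. EUROCRYPT 2023.
\bibitem[FT01]{FT01} A.~Fiat and T.~Tassa. Dynamic traitor tracing. \emph{J. Cryptology} 14, 2001.
\bibitem[GLL+26]{GLL26} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~Woodruff, H.~Yu, and S.~Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
\bibitem[GRU12]{GRU12} A.~Gupta, A.~Roth, and J.~Ullman. Iterative constructions and private data release. TCC 2012.
\bibitem[HILL99]{HILL99} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.} 28, 1999.
\bibitem[HR10]{HR10} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
\bibitem[HRS12]{HRS12} M.~Hardt, G.~Rothblum, and R.~Servedio. Private data release via learning thresholds. SODA 2012.
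\bibitem[HU14]{HU14} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.
\bibitem[ILW23]{ILW23} R.~Ilango, J.~Li, and R.~Williams. Indistinguishability obfuscation, range avoidance, and bounded arithmetic. STOC 2023.
\bibitem[Imp95]{Imp95} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS 1995.
\bibitem[LDR+13]{LDR13} T.~Laarhoven, J.~Doumen, P.~Roelse, B.~\v{S}kori\'c, and B.~de~Weger. Dynamic Tardos traitor tracing schemes. \emph{IEEE Trans. Inf. Theory} 59, 2013.
\bibitem[Lit88]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.
\bibitem[LT25]{LT25} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. STOC 2025.
\bibitem[LY94]{LY94} R.~Lipton and N.~Young. Simple strategies for large zero-sum games with applications to complexity theory. STOC 1994.
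\bibitem[NST23]{NST23} K.~Nissim, U.~Stemmer, and E.~Tsfadia. Adaptive data analysis in a balanced adversarial model. NeurIPS 2023.
\bibitem[RR97]{RR97} A.~Razborov and S.~Rudich. Natural proofs. \emph{J. Comput. Syst. Sci.} 55, 1997.
\bibitem[RR10]{RR10} A.~Roth and T.~Roughgarden. Interactive privacy via the median mechanism. STOC 2010.
\bibitem[Sto83]{Sto83} L.~Stockmeyer. The complexity of approximate counting. STOC 1983.
\bibitem[SU15]{SU15} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015. arXiv:1410.1228.
\bibitem[Tar03]{Tar03} G.~Tardos. Optimal probabilistic fingerprint codes. STOC 2003.
\bibitem[Vad17]{Vad17} S.~Vadhan. On learning vs.\ refutation. COLT 2017.
\bibitem[Xia09]{Xia09} D.~Xiao. On basing $\mathsf{ZK}\ne\mathsf{BPP}$ on the hardness of PAC learning. CCC 2009.
\end{thebibliography}

\appendix

\section{Security Reduction from Section~\ref{sec:hard}}\label{app}

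\begin{proof}[Proof of Claim~\ref{clm:blind}]
The attack has four independent sources of randomness: the $n$ indices in $[N]$ that select the sample, the coins of the oracle, the $N$ runs, and the strings $\omega^1,\dots,\omega^k$. Fix a round $t$.

\emph{The shadow answer.} Draw fresh uniform signs $\tilde e_1,\dots,\tilde e_N$. Let $Z^t$ consist of these signs, the sample indices, the coins of the oracle, all the runs, and $\omega^1,\dots,\omega^{t-1}$. Then $Z^t$ is independent of $\omega^t$. It determines $H^t$ and the state of the oracle at the start of round $t$.

Modify $q^t$ by using $\tilde e_i$ in place of $e^t_i$ for every $i\in A^t\setminus S$. Let $\tilde b^t$ be the rounded answer of the oracle to this query, from the same state and with the same coins. The modified query depends on $\omega^t$ only through $c^t_{S\cap A^t}$. So the first two conditions of Definition~\ref{def:blind} hold.

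\emph{The hybrids.} Draw further uniform signs $u_1,\dots,u_N$. For $0\le h\le N$, hybrid $h$ plays the first $t-1$ rounds exactly as in the real attack. In round $t$ it uses $u_i$ in place of the pad $y^t_i$ for every $i\le h$ with $i\notin S$. It outputs $H^t$, $\omega^t$, and the rounded answer.

Hybrid $0$ is $(H^t,\omega^t,b^t)$. The products $c^t_iu_i$ are uniform signs, independent of one another and of all the randomness of the real attack. So hybrid $N$ has the law of $(H^t,\omega^t,\tilde b^t)$.

\emph{Adjacent hybrids.} Fix a distinguisher of size $k^{c_1}$ and an index $h\ge1$. Condition on the sample indices, the coins of the oracle, $\omega^1,\dots,\omega^t$, the runs of all users other than $h$, and the signs $u_i$ with $i\ne h$. The run of user $h$ is still distributed as $\cG$, and $u_h$ is still an independent uniform sign.

If $h\in S$, hybrids $h-1$ and $h$ coincide. Suppose $h\notin S$. Then $z_h$ is not part of the sample. The experiment uses the run of user $h$ only through its view $V=V^t_h$ and the pad applied in round $t$. That pad is $y=y^t_h$ in hybrid $h-1$, and $u_h$ in hybrid $h$.

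Hardwire the conditioned values. The output of the distinguisher becomes a function $D(V,\cdot)\in\bits$ of the view and the pad. It is computed by simulating $t$ rounds of the oracle and the analyst and then running the distinguisher. So for a suitable absolute constant $c_3$, the two $\pmo$-valued functions $P_\pm(V)=2D(V,\pm1)-1$ have circuits of size $(\tau kd\ell)^{c_3}$. Now
\[
\E[D(V,y)]-\E[D(V,u_h)]=\tfrac12\,\E\big[y\,(D(V,1)-D(V,-1))\big]=\tfrac14\,\E\big[y\,(P_+(V)-P_-(V))\big].
\]
By unpredictability, this is at most $k^{-8}/2$ in absolute value. Averaging over the conditioning and summing over the $N=k$ steps bounds the distinguishing advantage by $k^{-7}$. This is the third condition of Definition~\ref{def:blind}.
\end{proof}

\end{document}
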